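# Delay, Error Propagation, and Redundancy of $k$-bit Delay Decodable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A window decoder looks only at the last $w$ code bits, so the effect of a bit error ends after $w$ bits. For a fixed i.i.d. source on $\sigma\ge2$ symbols, this paper studies the least redundancy $R(k,w)$ of code-tuples having a window decoder with a delay of at most $k$ bits. We first prove that for $\sigma\geq3$, no optimal $k$-bit delay decodable code-tuple has a window decoder. We then determine $R(k,w)$ for every source, all large $w$, and all $k\ge\log^{40}w$. The formula holds up to polylogarithmic factors in the redundancy and in the window length, and up to an additive term smaller than any power of $w$. For almost every source, up to polylogarithmic factors, $R(k,w)$ is $w^{-\sigma}$ for $\log^{40}w\le k\le w^\sigma$, is $1/k$ for $w^{\sigma}\le k\le w^{\sigma+2}$, and is $w^{-\sigma-2}$ for larger $k$.

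## 1 Introduction

An encoder with several code tables can beat the Huffman code if the decoder may wait for a few bits [1]. Hashimoto and Iwata [2] model such encoders as *code-tuples*. They prove that an optimal $k$-bit delay decodable code-tuple exists, and that it is complete: after a possible first $k$ bits, every continuation can occur. Huffman codes are optimal for $k=1$ [3] and AIFV codes for $k=2$ [4]. The papers [5, 6] treat the construction for general $k$. When only the delay is constrained, the redundancy can decay exponentially with it; see [7] and the work surveyed there.

The parameter $k$ limits how far the decoder looks ahead, but not how far it looks back. The current code table may depend on the whole past, so one wrong bit may corrupt arbitrarily many symbols. The classical remedies are codes with bounded synchronization delay [8, 9] and, in constrained coding, sliding-block decoders [10]. Markers between blocks, as in [8], give redundancy $O(w^{-1}\log w)$ with a window of $w$ bits. We know of no published work that determines the best redundancy for a given delay and window.

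This paper proves two theorems on this question. The first shows that for at least three source symbols, the completeness proved in [2] is incompatible with any finite window. The second gives the tradeoff for every i.i.d. source, when $w$ is large and $k\ge\log^{40}w$. Up to polylogarithmic factors (also in $w$) and a superpolynomially small term, the least redundancy is the median of

$$V(w)/w^2,\qquad 1/k,\qquad V(w),$$

where $V$ is an explicit Diophantine function of the source. To this accuracy, a polylogarithmic delay is as good as any delay up to $1/V(w)$, and longer delays gain at most a factor $w^2$.

Several ideas come from earlier work. The invariant in the first theorem is a form of the Bowen–Franks group [11]. Diophantine approximation of ideal codeword lengths goes back to Khodak; see [12]. Our low-delay code uses sets of promised continuations, like the modes of [6], together with the Mineka and reflection couplings of random walks [16]. Our long-delay code is a random trellis code in the spirit of [13]. Related searches appear in succinct data structures [14, 15], where [14] obtains overhead $O(w^{-2}\log w)$ with band width $w$; there the decoder knows its absolute position.

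Section 2 gives the definitions, Section 3 proves the two theorems, and Section 4 concludes. The proofs of the lemmas are in Appendix A, and Appendix B lists the notation.

## 2 Preliminaries

Logarithms are to base 2. We fix an i.i.d. source on an alphabet $\mathcal S$ of size $\sigma\ge2$, with probabilities $\mu(s)>0$. Put $a_s=-\log\mu(s)$, so that the entropy is $H=\mu\cdot a$.

The empty word is $\lambda$. The *type* $N(z)\in\mathbb Z^\sigma$ of a word $z$ counts its symbols, and $\iota(z)=-\log\mu(z)=N(z)\cdot a$. The set of words of type $N$ is $\mathcal T(N)$. For vectors, $|\cdot|$ is the Euclidean norm. For real numbers, $\|\cdot\|$ is the distance to the nearest integer.

We write $\mathrm{Po}(\nu)$ for the Poisson law. For a distribution $p$ on $\mathcal S$, we write $\mathrm{Po}(\nu p)$ for the law of independent Poisson variables with means $\nu p_s$. Then

$$\mathrm{Po}(\nu p)(N)=\mathrm{Po}(\nu)(|z|)\,|\mathcal T(N)|\,p(z)\qquad\text{for }z\in\mathcal T(N).\tag{1}$$

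In asymptotic statements, $w\to\infty$ and $\Lambda=\log w$. Positive constants $c,C$ depend only on $\mu$ and on the exponent $K$ of Theorem 2. A quantity is *negligible* if it is smaller than every fixed power of $1/w$ for large $w$. Such quantities are denoted by $\varepsilon$.

### 2.1 Code-tuples

Following [2], a *code-tuple* $F$ has finitely many tables $f_i:\mathcal S\to\{0,1\}^*$ and maps $\tau_i$. In table $i$, the symbol $s$ is encoded as $f_i(s)$, and the next table is $\tau_i(s)$. The encoding of a finite or infinite sequence, starting from table $i$, is denoted by $f_i^*$.

Let $\mathcal R_F$ be the set of tables reachable from every table. We call $F$ *regular* if $\mathcal R_F\neq\emptyset$, and *irreducible* if $\mathcal R_F$ contains all tables. A regular $F$ has a unique stationary average codeword length $L(F)$.

Let $\mathcal P^k_{F,i}$ be the set of $k$-bit prefixes of the words $f_i^*(z)$. Let $\mathscr F_{k\text{-opt}}$ be the set of minimizers of $L$ among the regular, extendable, $k$-bit delay decodable code-tuples of [2]. We use the following result.

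**Completeness** ([2, Theorem 2]). *Let $F\in\mathscr F_{k\text{-opt}}$ and $i\in\mathcal R_F$. Every bit string that begins with an element of $\mathcal P^k_{F,i}$ is a prefix of some $f_i^*(z)$.*

Our constructions are *phrase codes* with finitely many states. Each state has a finite complete prefix set of nonempty source words, called phrases. Each phrase has an output word and a next state.

A phrase code is a code-tuple whose tables are the pairs of a state and a proper prefix of a phrase. It is irreducible if the states are mutually reachable. In that case, Wald's identity gives

$$L(F)-H=\frac{\mathbb E[\text{output length}-\iota(z)]}{\mathbb E|z|},\tag{2}$$

where $z$ is the phrase read in the stationary regime.

### 2.2 Window Decoders

For $g:\{0,1\}^w\to\mathcal S^*$ and a bit sequence $y$, put

$$g^*(y)=g(y_1\ldots y_w)\,g(y_2\ldots y_{w+1})\cdots.$$

**Definition 1.** A regular code-tuple $F$ is *$(k,w)$-decodable* if there are a table $i_0$, a preamble $y^0\in\{0,1\}^{w-1}$, and a map $g$ with the following properties for every infinite source sequence $\mathbf s$.

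1. $g^*(y^0f^*_{i_0}(\mathbf s))=\mathbf s$.
2. Every prefix $z$ of $\mathbf s$ has been output once $|f^*_{i_0}(z)|+k$ bits after the preamble have been read.

For $k=\infty$ the second property is dropped. We call $g$ a *window decoder*, and define

$$R(k,w)=\inf\{L(F)-H: F\text{ is }(k,w)\text{-decodable}\}.$$

A flipped, inserted, or deleted bit changes at most $w$ windows, and decoding can start anywhere in the stream. For finite $k$, an irreducible $(k,w)$-decodable code-tuple is extendable and $k$-bit delay decodable in the sense of [2, Appendix A]. All the code-tuples that we construct are irreducible.

**Example 1.** The single table $\mathrm a\mapsto0$, $\mathrm b\mapsto10$, $\mathrm c\mapsto110$ is $(0,3)$-decodable. Take $y^0=00$, $g(000)=g(100)=\mathrm a$, $g(010)=\mathrm b$, $g(110)=\mathrm c$, and $g=\lambda$ otherwise.

### 2.3 The Function $V$

For $m\in\mathbb R^\sigma$, define the linear maps

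$$t(m)=\frac{\mu\cdot m}{H},\qquad e(m)=m-t(m)\,a.$$

Note that $\mu\cdot e(m)=0$.

**Definition 2.** A nonzero $m\in\mathbb Z^\sigma$ is *$x$-admissible* if $|e(m)|^2\le1/x$. Put

$$V(x)=\max_{m\ x\text{-admissible}}\frac{|e(m)|^2+\min\{1/x,\|t(m)\|\}}{|m|^2},$$

$$\Psi(k,x)=\max\Big\{\frac{V(x)}{x^2},\ \min\Big\{V(x),\frac1k\Big\}\Big\}.$$

The vector $m/t(m)$ approximates the ideal lengths $a_s$ by multiples of a unit $1/t(m)$. The term $|e(m)|^2$ measures the error of this approximation. The term $\|t(m)\|$ measures how far one bit is from a whole number of units.

Both $V$ and $\Psi$ are non-increasing in $x$, and $V(x)\le 2/x$. For large $x$, an admissible $m$ with $t(m)>0$ has positive entries, and $m_s$, $|m|$, and $t(m)$ agree up to constant factors.

**Lemma 1.** *For large $x$, admissible vectors exist. Let $m$ be one with the least positive $t(m)$. Then $|m|\le Cx^{(\sigma-1)/2}$, and every integer $j$ equals $v\cdot m$ for some $v\in\mathbb Z^\sigma$ with*

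$$|v|\le C\big(\min\{\sqrt x,|m|\}+|j|/|m|\big).$$

A source is *lattice* if $a$ is proportional to an integer vector. It is *primitive dyadic* if the $a_s$ are integers with greatest common divisor 1.

**Lemma 2.**

1. *For Lebesgue-almost every source, $V(x)=x^{-\sigma}$ up to factors polylogarithmic in $x$.*
2. *For a primitive dyadic source, $V(x)=0$ for large $x$. For any other lattice source, $V(x)$ is a positive constant times $1/x$ for large $x$.*
3. *For a non-lattice source, $V(x)\ge cx^{-\sigma}$ for arbitrarily large $x$.*

## 3 Main Results

### 3.1 Theorem 1

The first theorem shows that the optimal code-tuples of [2] cannot be decoded through a window.

**Theorem 1.** *Let $\sigma\ge3$ and $k\ge0$. No $F\in\mathscr F_{k\text{-opt}}$ is $(\infty,w)$-decodable for any $w$.*

*Proof.* A clopen set $E$ of infinite source sequences is a finite disjoint union of cylinders. Let $\chi(E)$ be their number modulo $\sigma-1$. This is well defined, because refining one cylinder adds $\sigma-1$ to the count. The function $\chi$ is additive, and $\chi(zE)=\chi(E)$ for every word $z$.

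Suppose that $F$ has a window decoder. Choose a word $z_0$ leading from $i_0$ to a table $i\in\mathcal R_F$. By completeness and compactness, the infinite code sequences from table $i$ are exactly those that begin in $\mathcal P^k_{F,i}$. Hence $y\mapsto g^*(y^0f^*_{i_0}(z_0)y)$ maps this set homeomorphically onto the cylinder of $z_0$.

Let $b$ begin in $\mathcal P^k_{F,i}$ and have length at least $k+w-1$. The image of the cylinder of $b$ has the form $z_bE_u$, where $u$ consists of the last $w-1$ bits of $b$ and

$$E_u=\{g^*(uy):y\text{ is an infinite bit sequence}\}.$$

Every $u\in\{0,1\}^{w-1}$ arises in this way. Splitting the cylinder by its next $w-1$ bits gives $\chi(E_u)=\sum_{u'}\chi(E_{u'})$. Thus $\chi(E_u)$ is a constant $\chi_0$. Splitting by one bit gives $\chi_0=2\chi_0$, so $\chi_0=0$.

Summing over all such $b$ of length $k+w-1$ shows that the cylinder of $z_0$ has $\chi=0$. Hence $1\equiv0\pmod{\sigma-1}$, which contradicts $\sigma\ge3$. ∎

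### 3.2 Theorem 2

The second theorem gives the cost of a window.

**Theorem 2.** *Fix a source and a number $K\ge1$. For all sufficiently large $w$, with $\Lambda=\log w$, the following statements hold.*

1. *For $1\le k\le\infty$, we have $R(k,w)\ge\Lambda^{-40}\,\Psi(k,w\Lambda^{40})-w^{-K}$.*
2. *For $\Lambda^{40}\le k\le\infty$, we have $R(k,w)\le\Lambda^{40}\,\Psi(k,w\Lambda^{-40})+w^{-K}$.*

Together with Lemma 2, this immediately gives the following corollary.

**Corollary 1.** *Put $r=\sigma$ for almost every source, and $r=1$ for a lattice source that is not primitive dyadic. Up to factors polylogarithmic in $w$, the redundancy is as follows.*

| Delay $k$ | $\Lambda^{40}\le k\le w^r$ | $w^r\le k\le w^{r+2}$ | $w^{r+2}\le k\le\infty$ |
|---|---|---|---|
| $R(k,w)$ | $w^{-r}$ | $1/k$ | $w^{-r-2}$ |

*Moreover, $R(\infty,w)$ decays faster than every power of $w$ if and only if the source is primitive dyadic.*

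**Example 2.** Uniform sources with $\sigma\ge3$ have $r=1$. This includes $\sigma=4$, where the Huffman code has redundancy zero but a window cannot see its codeword boundaries.

#### 3.2.1 The lower bound

The key idea is to insert bits into the code stream. In an efficient code, each bit must add one bit of information to the decoded text. A window decoder changes the text only locally, and an admissible vector shows that local changes cannot always add the right amount.

Fix a $(k,w)$-decodable $F$ with decoder $g$, and put $\rho=1-H/L(F)$. For a bit string $y$ with $|y|\ge w-1$, define

$$\Phi(y)=\iota(g^*(y))-(|y|-w+1).$$

In the next two lemmas, $y$ is a uniformly random string of length $n$, where $w\le n\le w^{K+3}$ and $n\rho\le1/\Lambda$. The terms $o(1)$ are uniform in $F$, $n$, $k$, and $e$.

**Lemma 3.** *We have $\rho\ge0$. Let $e\in\mathbb R^\sigma$ satisfy $\mu\cdot e=0$. With probability $1-o(1)$, the string $y$ has the following properties.*

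1. *Each subword of length $n'\ge w$ is decoded to at most $Cn'$ symbols.*
2. *Each subword $z$ of $g^*(y)$ satisfies $|N(z)\cdot e|\le\Lambda|e|\sqrt{|z|}$.*
3. *If $|g^*(y)|\ge w$, some prefix $z$ of $g^*(y)$ satisfies $|N(z)\cdot e|\ge|e|\sqrt{|g^*(y)|}/\Lambda$.*
4. *$|\Phi(y)|\le\Lambda w$.*

A delay constraint improves the last property, after a correction at the two ends.

**Lemma 4.** *Let $k\le w^{K+2}$. There is a function $\Gamma$ such that $\Gamma(y)-\Phi(y)$ depends only on the first and last $k+w-1$ bits of $y$, and $|\Gamma(y)|\le\Lambda^2$ with probability $1-o(1)$ when $n\ge k+w$.*

*Proof of Theorem 2 (1).* We may assume $V(w\Lambda^{40})\ge w^{-K}$. Choose $m$ attaining this maximum with $t=t(m)>0$, and put $e=e(m)$. Then $|e|\sqrt w\le\Lambda^{-5}$. The number

$$v=\frac{|e|^2+\min\{1/w,\|t\|\}}{t^2}$$

satisfies $cV(w\Lambda^{40})\le v\le C/w$.

Let $(k',B,\Gamma)$ be either $(0,w,\Phi)$ or, if $k\le w^{K+2}$, the triple $(k,\Lambda,\Gamma)$ given by Lemma 4. We show that

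$$L(F)-H\ge\Lambda^{-15}\min\{v/B^2,\,1/k'\},\tag{3}$$

where $1/0=\infty$. The two choices give the two terms of $\Psi$. For $k>w^{K+2}$, the first choice suffices because $1/k\le Cv/w^2$.

Put $J=\lceil\Lambda^7B^2/(vw)+k'/w\rceil$ and $n_*=2k'+(J+1)w+Jw\lceil\Lambda^6\rceil$. Then

$$n_*\le C(\Lambda^{13}B^2/v+\Lambda^6k')\le w^{K+3}.$$

Since $L(F)-H\ge\rho H$, it suffices to derive a contradiction from $n_*\rho\le1/\Lambda$.

Take independent uniform strings $P,P'$ of length $k'$, strings $U_0,\ldots,U_J$ of length $w-1$, and strings $W_1,\ldots,W_J$ of a length $i\le w\lceil\Lambda^6\rceil$ chosen below. For $\eta\in\{\pm1\}^J$, form $Y^\eta$ from $PU_0\cdots U_JP'$ by inserting $W_j$ before $U_j$ whenever $\eta_j=1$. Write $Y^+$ and $Y^-$ for the two constant sign choices.

For fixed $\eta$, the string $Y^\eta$ is uniform. So with probability $1-o(1)$ it has the properties in Lemma 3, and $|\Gamma(Y^\eta)|\le\Lambda B$.

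Put $E(y)=N(g^*(y))\cdot e$ and

$$\Phi_j=\Phi(U_{j-1}W_jU_j)-\Phi(U_{j-1}U_j),$$

and define $E_j$ from $E$ in the same way. Since no window crosses an entire $U_j$,

$$\Gamma(Y^\eta)-\Gamma(Y^{-\eta})=\sum_j\eta_j\Phi_j.\tag{4}$$

Let $\delta$ be $t$ minus its nearest integer. Because $ta+e=m$ is an integer vector,

$$G_j:=t\Phi_j+E_j+\delta i\in\mathbb Z.\tag{5}$$

We claim that for a suitable $i$, with probability $1-o(1)$,

$$\sum_j\Phi_j^2\ge c\Lambda^{-2}vwJ\ge c\Lambda^5B^2.\tag{6}$$

We work on the event that $Y^+$ and $Y^-$ have the properties above, and consider two cases.

*The case $\|t\|\ge|e|^2$.* Take $i=\min\{w,\lfloor1/(2\|t\|)\rfloor\}$, and put $Q=J\min\{1,w\|t\|\}$. Then $|\delta i|\le1/2$, $|\delta i|J\ge Q/4$, and

$$Q\ge t^2vwJ/2\ge\Lambda^7t^2B^2/2.$$

Lemma 3 (1) and (2) give $|E_j|\le1/4$ and $|\sum_jE_j|\le C\Lambda|e|\sqrt{wJ}\le C\Lambda\sqrt Q$. Hence

$$16t^2\sum_j\Phi_j^2\overset{(A)}\ge\sum_jG_j^2\overset{(B)}\ge\Big|\sum_jG_j\Big|\overset{(C)}\ge\frac Q4-2t\Lambda B-C\Lambda\sqrt Q\ge\frac Q8.$$

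Here (A) and (B) use that $G_j$ is an integer within $3/4$ of $t\Phi_j$, and (C) uses (4) and (5). This proves (6).

*The case $\|t\|<|e|^2$.* Consider a uniform string of length $w\lceil\Lambda^6\rceil$ with the properties in Lemma 3. By property (4), it is decoded to at least $cw\Lambda^6$ symbols. By properties (1)–(3), it has a prefix $W$, of length divisible by $w$, such that

$$|E(W)|\ge c\Lambda^2|e|\sqrt w.\tag{7}$$

So we can choose $i$ such that a uniform string of length $i$ satisfies (7) with probability at least $\Lambda^{-6}/2$. Since $J\ge c\Lambda^7$, with probability $1-o(1)$ at least $J\Lambda^{-6}/4$ of the $W_j$ satisfy (7).

Properties (1) and (2) give $|E_j-E(W_j)|\le C\Lambda|e|\sqrt w$ and $|E_j|\le C/\Lambda$. Also $|\delta i|\le|e|^2i\le2\Lambda|e|\sqrt w$. Thus $|E_j+\delta i|\le1/2$, and (5) yields

$$t|\Phi_j|\ge|E_j+\delta i|\ge c\Lambda^2|e|\sqrt w$$

whenever $W_j$ satisfies (7). As $v\le2|e|^2/t^2$, this proves (6).

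Finally, choose $\eta$ uniformly at random. By the Paley–Zygmund inequality, the sum in (4) has absolute value at least $\frac12(\sum_j\Phi_j^2)^{1/2}$ with conditional probability at least $3/16$. But the left side of (4) is at most $2\Lambda B$ in absolute value with probability $1-o(1)$. This contradicts (6). ∎

#### 3.2.2 The upper bound

We first cut the bit stream into pieces that a window can recognize, at almost no cost. Put $M=2^{\lceil\Lambda^{14}\rceil}$.

**Lemma 5.** *There is a prefix set of bit strings, called tokens, with the following properties.*

1. *It has $M+\sigma$ short tokens of length $\lceil\Lambda^{15}\rceil$. The other tokens, called long, have lengths in $[\Lambda^{16},\Lambda^{20}]$.*
2. *Let $\mathcal B_\ell$ be the set of long tokens of length $\ell$. Each number $2^{-\ell}|\mathcal B_\ell|$ is zero or at least $1/M$, and their sum is $1-\varepsilon$.*
3. *In a concatenation of tokens, the last $\lfloor\Lambda^{20}\rfloor$ bits determine whether a token ends at the current position.*

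We call $\sigma$ of the short tokens *literals*, one for each source symbol, and the other $M$ *headers*. Let $q$ be the distribution proportional to $2^{-\ell}|\mathcal B_\ell|$.

Put $x=\lfloor w/\Lambda^{23}\rfloor$. Take $m$ from Lemma 1, and write $t=t(m)$ and $e=e(m)$. We use two choices of a unit $h$ and a distribution $p$:

- (I) $h$ is the root of $\sum_s2^{-hm_s}=1$, and $p_s=2^{-hm_s}$;
- (II) $h=1/t$ and $p=\mu$.

The sum $\sum_s2^{-m_s/t}=\sum_s\mu(s)2^{-e_s/t}$ lies in $[1,1+C|e|^2/t^2]$. So choice (I) has $0\le h-1/t\le C|e|^2/t^3$. Therefore both choices satisfy

$$|1/h-t|\le C|e|^2,\quad|hm-a|+|p-\mu|\le Ch|e|,\quad0\le h\,\mu\cdot m-H\le Ch^2|e|^2.\tag{8}$$

Put

$$\Theta=\Lambda^{12},\quad n=2x\lceil\Lambda^2\rceil,\quad\alpha=\Lambda^{24}\big(|e|^2+\min\{1/x,\|t\|\}+w^{-K-1}\big),\quad\gamma=\alpha h^2.$$

Then $\alpha\le3\Lambda^{24}/x$ and $\gamma\geq w^{-C}$. Since $(n+3)\Lambda^{20}\le w$, a window ending at the end of a token identifies the last $n+2$ tokens.

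An efficient coder carries a *phase*: the amount of information that it has read but not yet written. A decoder that starts late does not know the phase. The following automaton occasionally starts a reference phase that every decoder can compute. It then steers the true phase toward the reference by coupling the types of the phrases. The coupling leaves the law of each type unchanged.

**Definition 3** (phase automaton). A state is $\omega=(d,i,v)\in\mathbb Z\times\mathbb Z\times\mathbb Z^\sigma$. It has *age* $d$, *reference phase* $\theta^\circ=hi-d$, and *phase* $\theta=\theta^\circ+h\,v\cdot m$. We require $0\le d\le w$ and $|\theta|,|\theta^\circ|\le\Theta$. The initial state is $\omega_0=(0,0,0)$.

Given the length $\ell$ of a long token, put

$$\nu=\frac{\ell-\theta}{h\,p\cdot m},\qquad\nu^\circ=\frac{\ell-\theta^\circ}{h\,p\cdot m},\qquad Pv=v-\frac{v\cdot m}{p\cdot m}\,p.$$

One step is as follows, where $A$ is a large constant.

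1. Draw $N^\circ\sim\mathrm{Po}(\nu^\circ p)$. Draw $\kappa\in\{0,\pm1\}$, with probability $\alpha/2$ for each sign. *Mark* the step with probability $1/x$. These three choices are independent.
2. Draw the *type* $N\sim\Pi:=\mathrm{Po}(\nu p)$, coupled to $N^\circ$ as follows.
   - If $|Pv|\le A\Lambda^7$, maximize the probability of $N=N^\circ-v$.
   - Otherwise, obtain $N^1\sim\Pi$ from $N^\circ$ by Poisson thinning or superposition. Let $u$ be an integer vector nearest to $\Lambda^7Pv/|Pv|$. For each sign, set $N=N^1\pm u$ with probability $\frac12\min\{1,\Pi(N^1\pm u)/\Pi(N^1)\}$. With the remaining probability set $N=N^1$. This Metropolis move preserves $\Pi$.
3. Add $\ell$ to $d$, add $N^\circ\cdot m+\kappa$ to $i$, and add $N-N^\circ$ to $v$.
4. If the step is marked, round the new value of $\theta/h$ at random and without bias to a neighboring integer $j$. Replace the state by $(0,0,v)$, where $v$ is a fixed solution of $v\cdot m=j$ given by Lemma 1.

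If a requirement on the state is violated, the step *fails* and the next state is $\omega_0$.

In a successful step the new phase is

$$\theta'=\theta+hN\cdot m-\ell+\xi,\tag{9}$$

where $\xi$ is $h\kappa$ plus the change due to rounding. The rounding depends on the phase only through the fractional part of $(d+\ell)/h$. Hence $N$ is independent of the pair consisting of $\xi$ and the mark. The rounding contributes variance at most $h^2x^{-1}\min\{1,2w\|1/h\|\}$. By (8),

$$\mathbb E\xi=0,\qquad|\xi|\le C,\qquad\mathbb E\xi^2\le2\gamma.\tag{10}$$

We have $\theta'=h(N-\nu p)\cdot m+\xi$ with $\nu\le C\Lambda^{20}$, and similarly for the reference phase. So from any state, a phase leaves $[-\Theta,\Theta]$ only with negligible probability. In a successful step, both $N$ and $N^\circ$ have between $c\ell$ and $C\ell$ symbols. Thus all reachable states have $|v|\le Cw$, and there are at most $w^C$ of them.

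Realize a step by inverse distribution functions of five independent uniform variables, one each for $N^\circ$, $\kappa$, the mark, $N$ given $N^\circ$, and the rounding. The rule for $N^\circ$ uses only $\theta^\circ$ and $\ell$. Merge all outcomes with an entry above $w$ into one failing outcome. The thresholds for all states and lengths then cut $[0,1]^5$ into at most $w^C$ boxes.

We call a box $U$ a *label*, and write $\pi(U)$ for its volume. Labels with $\pi(U)<1/M$ have negligible total volume, and we declare that they fail. The automaton is now deterministic with input $(\ell,U)$.

For the remaining labels, choose disjoint sets $\mathcal B(\ell,U)\subseteq\mathcal B_\ell$ of size $\lfloor\pi(U)|\mathcal B_\ell|\rfloor$. Their tokens are said to have label $U$. When $q(\ell)>0$,

$$|\mathcal B(\ell,U)|=(1-\varepsilon)\,q(\ell)\pi(U)2^\ell\ge M.\tag{11}$$

**Lemma 6.** *Suppose that at each step, given the past, $\ell$ has law $q$. Suppose also that, given the past and $\ell$, the label has $\chi^2$-divergence at most $C\gamma$ from $\pi$ and is marked with probability at least $c/x$. Run the automaton from any two states on the same $n$ inputs. Except with negligible probability, some step is marked and the two runs end in the same state.*

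We turn the automaton into a code in two ways. The first assigns phrases to tokens by counting. The second assigns them at random and lets the encoder search.

**Lemma 7.** *With choice* (I), *$R(k,w)\le C\gamma$ for $k\ge\Lambda^{37}$.*

**Lemma 8.** *With choice* (II), *$R(k,w)\le2\max\{\Lambda^{37}/k,\ \gamma/x^2\}$ for $k\ge\Lambda^{37}$.*

*Proof of Theorem 2 (2).* For both choices, $\gamma\le C\Lambda^{24}(V(x)+w^{-K-1})$. Also,

$$\Psi(k,x)=\min\big\{V(x),\ \max\{1/k,\,V(x)/x^2\}\big\}.$$

Lemmas 7 and 8 therefore give $R(k,w)\le C\Lambda^{37}(\Psi(k,x)+w^{-K-1})$. The claim follows because $x\ge w\Lambda^{-40}$. ∎

## 4 Conclusion

Theorem 1 shows that optimal $k$-bit delay decodable code-tuples on at least three symbols have no window decoder. Theorem 2 gives the cost of a window for every fixed i.i.d. source and every delay $k\ge\log^{40}w$, to the accuracy stated there.

We have not optimized the logarithmic factors. The lower bound also holds for smaller delays, but we do not have a matching construction there. Our encoders use very many tables, and finding efficient ones remains open.

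## Appendix A: Proofs of Lemmas

### A.1 Proof of Lemma 1

Minkowski's convex body theorem, applied to $\{|e|\le x^{-1/2},\ |t|\le Cx^{(\sigma-1)/2}\}$, gives existence and the bound on $|m|$. By minimality, $m$ is primitive.

The dual of the lattice $\mathcal L=\mathbb Z^\sigma\cap m^\perp$ is the orthogonal projection of $\mathbb Z^\sigma$ onto $m^\perp$. Write a nonzero dual vector as $u=m'-\beta m$, where $m'\in\mathbb Z^\sigma$ and $|\beta|\le1/2$. The Gram determinant of $m$ and $m'$ is a positive integer, so $|u|\ge1/|m|$.

If $|u|\le cx^{-1/2}$ with $c$ small, then $m'$ is admissible and $0<|t(m')|<t(m)$, a contradiction. Hence $|u|\ge c\max\{x^{-1/2},1/|m|\}$.

The covering radius of a lattice times the length of a shortest nonzero dual vector is at most a constant depending on the dimension [17]. So $\mathcal L$ has covering radius at most $C\min\{\sqrt x,|m|\}$. The integer solutions of $v\cdot m=j$ form a coset of $\mathcal L$ in the hyperplane through $jm/|m|^2$. This proves the last claim. ∎

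### A.2 Proof of Lemma 2

(1) Fix a symbol $s_0$. The map $\mu\mapsto(a_s/a_{s_0})_{s\ne s_0}$ is a diffeomorphism from the open simplex onto $(0,\infty)^{\sigma-1}$. Indeed, given the ratios $r_s$, the probability $\mu(s_0)$ is the unique, simple root of $y+\sum_{s\ne s_0}y^{r_s}=1$.

So the Borel–Cantelli lemma shows that almost every source satisfies

$$\max_s\|ja_s/a_{s_0}\|\ge c\,(j\log^22j)^{-1/(\sigma-1)}\qquad\text{for all integers }j\ge1.$$

Taking $j=|m_{s_0}|$ gives $|e(m)|\ge c(|m|\log^22|m|)^{-1/(\sigma-1)}$ for admissible $m$ and large $x$.

Up to logarithmic factors, every admissible $m$ therefore has $|m|\ge x^{(\sigma-1)/2}$. This gives the upper bound on $V$. Up to logarithmic factors, the vector of Lemma 1 has $|e(m)|\ge x^{-1/2}$. This gives the lower bound.

(2) Write $a=m_0/t_0$, where $m_0$ is a primitive positive integer vector. For large $x$, the admissible vectors are the nonzero multiples of $m_0$. Hence $V(x)=1/(x|m_0|^2)$ if $t_0\notin\mathbb Z$, and $V(x)=0$ otherwise.

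If $t_0\in\mathbb Z$, the numbers $2^{j/t_0}$ for $0\le j<t_0$ are linearly independent over $\mathbb Q$. Then $\sum_s2^{-a_s}=1$ forces $t_0$ to divide every entry of $m_0$. So $t_0=1$, which means that the source is primitive dyadic.

(3) The vector of Lemma 1 has $e(m)\ne0$. At $x'=|e(m)|^{-2}\ge x$, we have $V(x')\ge1/(x'|m|^2)\ge c(x')^{-\sigma}$. ∎

### A.3 Proof of Lemma 3

Let $Y$ be the code sequence of the random source, and $Y^i$ its first $i$ bits. Let $D_i$ be the decoder's output after these bits. Let $\ell_l$ be the number of bits written for the first $l$ symbols, with $\ell_{-1}=-1$. A symbol cannot be decoded from bits written before it is read, so

$$|D_i|=l\implies\ell_{l-1}<i.\tag{12}$$

The decoder's lag is bounded for each fixed $F$. To see this, note that the current table and the last $w-1$ bits determine the word read but not yet decoded. There are finitely many such pairs, and by compactness each pending word is output within a bounded number of further symbols.

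The ergodic theorem now gives $|D_i|/i\to1/L(F)$ and $\iota(D_i)/i\to1-\rho$ almost surely. No reachable cycle of tables has empty output, so these ratios are bounded and also converge in mean.

Write $\langle\zeta_i\rangle=\limsup_{T}T^{-1}\sum_{i<T}\mathbb E\zeta_i$.

*Comparison with uniform bits.* Put $I_i=i+\log\Pr(Y^i)$. Since $\Pr(Y^i)\le\mu(D_i)$, we have $0\le\mathbb EI_i\le\rho i+o(i)$. Thus $\rho\ge0$, and by telescoping,

$$\langle I_{i+n}-I_i\rangle\le n\rho.\tag{13}$$

The mean of $I_{i+n}-I_i$ is the conditional divergence of the next $n$ bits from uniform. By Pinsker's inequality, the uniform probability of a set of $n$-bit strings exceeds its mean frequency in $Y$ by at most $\sqrt{n\rho}=o(1)$. So it suffices to bound the frequency of violations in $Y$.

*A counting bound.* Define $Z_i$ by $D_iZ_i=D_{i+n-w+1}$. This word is the decoding of $n$ consecutive bits. For $\varphi\ge0$ with $\varphi(\lambda)=0$, we claim that

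$$\langle\varphi(Z_i)\rangle\le\frac nH\sum_{z\in g^*(\{0,1\}^n)}\mu(z)\varphi(z).\tag{14}$$

For each $l$, at most $n$ times $i$ satisfy both $|D_i|=l$ and $Z_i\ne\lambda$. At these times, $Z_i$ is a prefix of the source after position $l$. By (12), the condition $i<T$ implies $\ell_{l-1}<T$, an event independent of that part of the source. The expected number of such $l$ is $T/L(F)+o(T)$. This proves (14).

*Property (1).* Apply (14) with $n'$ in place of $n$. There are at most $2^{n'}$ possible words, and those longer than $Cn'$ have total probability at most $2^{-n'}$. A union bound over subwords finishes the proof.

*Properties (2) and (3).* By (14) and property (1), it suffices to show that a random source word of any length $l\le Cn$ violates them with negligible probability. For (2), this is Hoeffding's inequality.

For (3), cut the word into $\lfloor c_0\Lambda^2\rfloor$ nearly equal pieces, where $c_0$ is a small constant. By the Paley–Zygmund inequality, each piece $z$ independently has $|N(z)\cdot e|\ge2|e|\sqrt l/\Lambda$ with probability at least $c$. One such piece is enough.

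*Property (4).* Take $\varphi(z)=\max\{0,\iota(z)-n-\log n\}$. Each summand in (14) is at most $2^{-n}/n$. So the positive part of $\Phi$ has average at most $w+\log n+1/H$. The average of $\Phi$ tends to $-(n-w+1)\rho\ge-1$. Hence the average of $|\Phi|$ is at most $3w$, and Markov's inequality applies. ∎

### A.4 Proof of Lemma 4

We keep the notation of A.3. Define $Z'_i$ by $D_iZ'_i=D_{i+k}$. Let $Q_i$ be the law that $Z'_i$ would have if the next $k$ bits were uniform. This law depends only on the last $w-1$ bits. Put

$$I'_i=\log\frac{\Pr(Z'_i\mid Y^i)}{Q_i(Z'_i)},\quad I''_i=\log\frac{\mu(D_{i+k})}{\Pr(Y^i,Z'_i)}\ge0,\quad A_i=-\iota(Z'_i)-\log Q_i(Z'_i).$$

Then $A_i$ is a fixed function of the bits in positions $i-w+2,\ldots,i+k$, and

$$\iota(D_i)-i-A_i=-I_i-I'_i-I''_i.\tag{15}$$

For the string in positions $i-w+2,\ldots,j+k$, define $\Gamma$ as the left side of (15) at $j$ minus that at $i$. This expression depends only on the string and makes sense for every string. It differs from $\Phi$ by a function of the first and last $k+w-1$ bits.

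The mean absolute value of a log-likelihood ratio is at most the divergence plus 2. By (13) and data processing, the averages of $|I_j-I_i|$ and $|I'_i|$ are therefore at most 3.

It remains to bound $I''_i$. We have $\mathbb E2^{I''_i}=\sum\mu(z)$, where the sum is over the possible values $(y,z)$ of $(Y^i,D_{i+k})$. Suppose that such a value arises from a source sequence beginning with $zs$, and put $l=|z|$. By (12) and the delay constraint,

$$\ell_{l-1}-k<i<\ell_{l+1}.$$

In particular, $zs$ and $i$ determine $y$. Since $\mu(z)\le C\mu(zs)$,

$$\sum_{i<T}\mathbb E2^{I''_i}\le C\,\mathbb E\sum_{l:\,\ell_{l-1}<T+k}(k+\ell_{l+1}-\ell_{l-1})\le C(k+1)T+o(T).$$

Jensen's inequality gives $\langle I''_i\rangle\le C\Lambda$. Thus the average of $|\Gamma|$ is at most $C\Lambda$. Markov's inequality and the comparison with uniform bits finish the proof. ∎

### A.5 Proof of Lemma 5

Put $n_0=\lceil\Lambda^{16}\rceil$, and choose $r$ with $2n_0\le2^r<4n_0$. A *segment* is a string that contains the marker $1^{r-1}0$ exactly once, at its end. Markers cannot overlap. So in a concatenation of segments, the markers occur exactly at the segment ends.

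For $l=\lceil\Lambda^{15}\rceil$, there are at least $2^{l-r}(1-l2^{-r})\ge M+\sigma$ segments of length $l$. Choose the short tokens among them.

A long token consists of zero or more segments shorter than $n_0$, none of them a short token, followed by one segment of length at least $n_0$. Its total length must be at most $\Lambda^{20}$. The last $n_0+r$ bits determine whether a token ends, which proves (3).

Uniform bits split into independent segments, each of which has length at least $n_0$ with probability at least $1/2$. Put $j=\lceil\Lambda^{3/2}\rceil$. Except with negligible probability, the first $j$ segments include one of length at least $n_0$, no short token, and none longer than $r2^rj$.

Since $r2^rj^2\le\Lambda^{20}$, the long tokens have Kraft sum $1-\varepsilon$. Finally, delete the lengths with Kraft weight below $1/M$. This loses a negligible amount. ∎

### A.6 Proof of Lemma 6

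Put $x_0=\min\{x,\lceil|m|^2+\Theta^2\rceil\}$. After a marked step, successful or not, each run has a state $(0,0,v)$. By Lemma 1, it satisfies $|Pv|\le D:=C\sqrt{x_0}$.

First let the next $x_0$ labels have law $\pi$. With probability at least $1/3$, none is marked. Condition on this event. The age then stays below $w$, and failure has negligible probability. Until a failure, the two runs have the same $(d,i)$, and the value $v=0$ is absorbing. We show that each run reaches $v=0$ with probability at least $0.95-o(1)$.

Put $y=Pv$ and $r=\Lambda^7$. While $|y|>Ar$, the increment of $y$ is

$$\zeta=P(N^1-N^\circ)+\eta Pu,\qquad\eta\in\{0,\pm1\}.$$

Each of the values $\eta=\pm1$ has probability $\frac12\sum_N\min\{\Pi(N),\Pi(N+u)\}$. This is $\frac12-o(1)$ because $r=o(\sqrt\nu)$. Up to sign, $N^1-N^\circ$ has law $\mathrm{Po}(|\nu-\nu^\circ|p)$, where $|\nu-\nu^\circ|\le C\Theta$. Since $Pp=0$ and $Pu=ry/|y|+O(1)$, we obtain

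$$\mathbb E\zeta=0,\qquad\mathbb E\big|\zeta-\eta ry/|y|\big|^3\le C\Theta^{3/2}=o(r^3).$$

The function $f(y)=|y|^{1/2}$ has radial second derivative $-\frac14|y|^{-3/2}$. Its second-order Taylor remainder is at most $C|\zeta|^3|y|^{-5/2}$ for every $\zeta$. Thus, if $A$ is large enough,

$$\mathbb Ef(y+\zeta)-f(y)\le-\big(\tfrac18-o(1)\big)r^2|y|^{-3/2}+Cr^3|y|^{-5/2}\le-\tfrac1{10}r^2|y|^{-3/2}.$$

Stop when $|y|\le Ar$, when $|y|\ge400D$, or at a failure. By optional stopping, the second exit has probability at most $1/20$, and the mean stopping time is at most $CD^2/r^2=o(x_0)$.

When $|y|\le Ar$, the means of $N$ and $N^\circ-v$ differ by $y=o(\sqrt\nu)$, and $\nu^\circ/\nu\to1$. By the local limit theorem, their laws have total variation distance $o(1)$. So the next step gives $v=0$ with probability $1-o(1)$.

Hence, under $\pi$, the runs meet within $x_0$ steps after a mark with probability at least $1/4$. Under the actual law, these $x_0$ inputs have divergence at most

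$$Cx_0\gamma\le C(1+\Theta^2)\alpha=o(1)$$

from independent inputs with law $q\times\pi$. So the probability is still at least $1/5$.

Thus each stretch of $2x$ steps contains a mark and a meeting with conditional probability at least $c$. There are $\lceil\Lambda^2\rceil$ such stretches, and runs that have met stay together. ∎

### A.7 Proof of Lemma 7

*Promises.* For every label $U$ with $\pi(U)\ge1/M$ and every phase $\theta$ of a state, choose $\lfloor\pi(U)M^22^\theta\rfloor$ disjoint sets of tokens, called *promises*. Each promise contains $\lfloor M^{-2}2^{-\theta}|\mathcal B_\ell|\rfloor$ tokens of $\mathcal B(\ell,U)$ for every $\ell$.

The encoder holds an automaton state $\omega$ and a promise $\mathcal P$ with the phase of $\omega$. Its next token will belong to $\mathcal P$.

Let $(\ell,U)$ be a successful input at $\omega$, with type $N$ and new phase $\theta'$. A *slot* for this input consists of a token of length $\ell$ in $\mathcal P$ and a promise with label $U$ and phase $\theta'$. By (9), the number of slots is

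$$(1-\varepsilon)\,q(\ell)\pi(U)2^{\ell+\theta'-\theta}=(1-\varepsilon)\,\frac{q(\ell)\pi(U)2^\xi}{p(z)},\qquad z\in\mathcal T(N).\tag{16}$$

*Phrases.* Put $j_0=\lceil\Lambda^2\rceil$. In each type class $\mathcal T$ of length $j_0$, choose disjoint subsets indexed by $(\ell,j)$, where $j_0\le j\le\Lambda^{21}$. Their sizes are $\lfloor|\mathcal T|\,q(\ell)\,\mathrm{Po}(\nu)(j)\rfloor$.

The *candidates* for $\ell$ are all extensions to length $j$ of the words chosen for $(\ell,j)$. The candidates and the unchosen words form a complete prefix set. The unchosen words have negligible total probability. By (1), there are at most $q(\ell)\Pi(N)/p(z)$ candidates for $\ell$ of type $N$.

Let $\tilde\pi$ be the law on $[0,1]^5$ with density

$$\frac{2^\xi}{\mathbb E2^\xi}\prod_s\Big(\frac{\mu(s)}{p_s}\Big)^{N_s}.$$

Under $\tilde\pi$, the type has law $\mathrm{Po}(\nu\mu)$, and a mark has probability at least $c/x$. By (8) and (10), the $\chi^2$-divergence of $\tilde\pi$ from the uniform law is at most $C\gamma$.

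To each successful input $(\ell,U)$ of type $N$, allot the fraction

$$(1-\varepsilon_1)\,\tilde\pi(U\mid N)=(1-\varepsilon_1)\frac{\pi(U)2^\xi}{\Pi(N)\,\mathbb E2^\xi}$$

of the candidates for $\ell$ of type $N$, rounded down. Since $\mathbb E2^\xi\ge1$, (16) shows that a negligible $\varepsilon_1>0$ lets us give these phrases distinct slots. Fix such an assignment for each $(\omega,\mathcal P)$.

The input $(\ell,U)$ is selected with probability at most $q(\ell)\tilde\pi(U)$. The unallotted phrases have probability at most $\varepsilon$ plus the probability of failure under $q\times\tilde\pi$. This is negligible when the age is at most $w-\Lambda^{20}$.

*Encoder.* On an allotted phrase, the encoder writes the token of its slot. It then takes the promise of the slot and advances the automaton.

On any other phrase, it *escapes*. It writes a token of $\mathcal P$, spells the phrase with literals, and returns to $\omega_0$ with a fixed promise.

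The encoder also stores the inputs since the last escape, keeping at most the last $n$. Its *guess* is the state reached from $\omega_0$ on these inputs. If the guess differs from $\omega$, the encoder instead reads one symbol and escapes. An escape is possible from every state, so the reachable states form an irreducible phrase code.

*Decoder.* At the end of a literal, the decoder outputs its symbol.

Suppose that a long token $b'$ ends and is preceded by a long token $b$. Then $b$ was written for an allotted phrase, so the guess was correct at that time. Each input consists of the length of one token and the label of the next. Hence the decoder can compute that guess from its window. It then finds the promises containing $b$ and $b'$, and outputs the phrase of the slot.

At all other positions it outputs $\lambda$. The preamble is the end of a run of headers. The delay is at most the output of one phrase plus one token, which is less than $\Lambda^{37}$.

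*Redundancy.* A wrong guess, or an age above $w-\Lambda^{20}$, requires $n$ preceding steps without escape on which the conclusion of Lemma 6 fails. The probabilities of these inputs are dominated by $q\times\tilde\pi$. So escapes have negligible stationary probability.

In the numerator of (2), add $\theta'-\theta$, which has stationary mean zero. On an escape, the resulting quantity is at most $\Lambda^{37}$. Otherwise it equals $\xi+N\cdot(hm-a)$, by (9). Under $\tilde\pi$, this variable has a bounded second moment, and by (8) and (10) its mean is

$$\frac{\mathbb E[\xi2^\xi]}{\mathbb E2^\xi}+\nu\,(h\,\mu\cdot m-H)\le C\gamma.$$

By the Cauchy–Schwarz inequality, removing the escaping mass changes the stationary mean negligibly. Hence $L(F)-H\le C\gamma+\varepsilon\le C\gamma$. ∎

### A.8 Proof of Lemma 8

Put $J=\lfloor\min\{k/\Lambda^{37},\,x^2/\gamma\}\rfloor$, so that $1\le J\le w^C$. We construct a code with redundancy at most $1/J$.

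*A random decoder.* A *block* is a header $b_0$ followed by $J$ labeled long tokens $b_1,\ldots,b_J$. Each long token now gives its own length and label as the input.

The *context* of $b_j$ is $(b_{\max\{0,j-n\}},\ldots,b_j)$. Its *guess* is the state reached from $\omega_0$ on the long tokens of the context before $b_j$. The guess and $b_j$ determine a type $N$, unless the step fails.

Independently for each context, let $G(\text{context})$ be uniform in $\mathcal T(N)$, or $\lambda$ in case of failure. The decoder outputs this word at the end of $b_j$. It decodes literals as before, and outputs $\lambda$ elsewhere.

*Random parses.* Fix an infinite source sequence $\mathbf s$. Choose a uniform header, start in $\omega_0$, and repeat the following $J$ times, stopping at a failure.

1. Draw $\ell\sim q$, and then a phrase length from $\mathrm{Po}(\nu)$.
2. Read the next phrase $z$ of this length from $\mathbf s$.
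3. Draw the five uniform variables conditioned on $N=N(z)$, and let $U$ be their label.
4. Choose a uniform token in $\mathcal B(\ell,U)$.

If $\mathbf s$ is itself random, the inputs are independent with law $q\times\pi$. By (9), the surplus of bits after $j$ steps is

$$W_j:=\sum_{i=1}^{j}\big(|b_i|-\iota(z_i)\big)=S_j-\theta_j,\qquad S_j:=\sum_{i=1}^{j}\big(\xi_i+hN(z_i)\cdot e\big).$$

A parse is *good* if no step fails, its tokens are distinct, all its guesses are correct, and

$$-2\Theta\le W_j\le n\ \text{ for all }j,\qquad W_J\le2\Theta.\tag{17}$$

*Good parses are not too rare.* We show that, outside a negligible set of sequences $\mathbf s$,

$$\Pr(\text{good}\mid\mathbf s)\ge2^{-\Lambda^4-1}.\tag{18}$$

Let $\mathbf s$ be random, and put

$$T_j=\lceil\Lambda^4/\gamma\rceil+\min\{j,J-j\},\qquad f_j=\Lambda\sqrt{\gamma T_j},\qquad\Delta_j=S_j-f_j+f_0.$$

Until $|\Delta_j|\le f_j$ is first violated, we steer the parse. We multiply the probabilities of $\kappa_j$ by $1+\beta_j\kappa_j$, where

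$$\alpha h\beta_j=f_j-f_{j-1}-\Delta_{j-1}/T_j.$$

The right side is at most $3\Lambda\sqrt{\gamma/T_j}$ in absolute value. Hence $|\beta_j|<1$ and $\alpha\beta_j^2\le9\Lambda^2/T_j\le\gamma$.

Lemma 6 therefore applies to the steered parse. With (11), it shows that failures, wrong guesses, and repeated tokens have negligible probability.

Under steering, $\Delta_j=(1-1/T_j)\Delta_{j-1}+\zeta_j$, where the $\zeta_j$ are martingale differences. Set $\zeta_j=0$ after the parse or the steering has stopped, and also if the drawn phrase length exceeds $\Lambda^{21}$, which is a failure. Then $|\zeta_j|\le C$, and the conditional variance of $\zeta_j$ is at most $C\gamma$.

Since $T_l\le T_j+j-l$ for $l\le j$, the coefficient of $\zeta_i$ in $\Delta_j$ is

$$\prod_{l=i+1}^j(1-1/T_l)\le\frac{T_j}{T_j+j-i}.$$

The squares of these coefficients sum to at most $2T_j$.

Freedman's inequality [18] states that a martingale with increments bounded by $b$ and total conditional variance at most $s^2$ deviates by $f$ with probability at most $2\exp(-f^2/(2s^2+2bf))$. Thus $|\Delta_j|\le f_j$ for all $j$, except with negligible probability. On this event, $-f_0\le S_j\le2f_j$ and $S_J\le f_0$. These bounds imply (17), because $f_0\le2\Lambda^3$ and $\gamma J\le x^2$.

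For each $\mathbf s$, the likelihood ratio of the steered parse to the original parse is $\prod_j(1+\beta_j\kappa_j)$. Its mean under steering is at most $\prod_j(1+9\Lambda^2/T_j)\le\exp(C\Lambda^3)$. So it exceeds $2^{\Lambda^4}$ only with negligible probability.

Outside a negligible set of $\mathbf s$, the steered parse is therefore good and has ratio at most $2^{\Lambda^4}$ with probability at least $1/2$. This proves (18).

*A second moment.* Fix $\mathbf s$ satisfying (18), and define a function of $G$ by

$$Z=\mathbb E_{\text{parse}}\Big[\mathbf 1\{\text{good}\}\prod_{j=1}^J|\mathcal T(N(z_j))|\;\mathbf 1\{G(\text{context of }b_j)=z_j\}\Big].$$

The contexts of a good parse are distinct, so $\mathbb E_GZ=\Pr(\text{good}\mid\mathbf s)$.

To compute $\mathbb E_GZ^2$, take two independent parses. Pairs with no common context contribute at most $(\mathbb E_GZ)^2$. Each common context contributes a factor $|\mathcal T(N(z))|$ if the two phrases equal the same word $z$, and zero otherwise.

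Fix the first good parse. Group the steps of the second parse that have common contexts into maximal runs of consecutive steps. Since tokens are distinct, each run matches consecutive steps $j+1,\ldots,j+r$ of the first parse.

A run either starts both parses, with equal headers, or is preceded by $n$ matching long tokens. These $n$ tokens come after the previous run; otherwise the two runs would have the same alignment and would merge. By (11), the conditional probability of this entry is at most $1/M$ or $M^{-n}$, respectively.

Within a run, two good parses have the same state. The conditional probability of a prescribed token and phrase, multiplied by $|\mathcal T(N(z))|$, is at most

$$\frac{q(\ell)\,\mathrm{Po}(\nu)(|z|)\,\pi(U)\,|\mathcal T(N(z))|}{\Pi(N(z))\,|\mathcal B(\ell,U)|}\le(1+\varepsilon)\,2^{\iota(z)-\ell},$$

by (1) and (11). The product over the run is at most $2^{1+W_j-W_{j+r}}$.

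By (17), a run together with its entry has weight at most $2^{1+2\Theta}/M$ or $2^{1+n+2\Theta}M^{-n}$. Both are at most $M^{-1/2}$. There are at most $J^3$ choices for each run. Summing over nonempty collections of runs gives $\operatorname{Var}Z\le2J^3M^{-1/2}$. By (18) and Chebyshev's inequality, $Z=0$ has negligible probability.

*The code.* Let $\mathcal D$ be the set of words $z$ decoded from some block with $\sum_{j\ge1}|b_j|\le\iota(z)+2\Theta$. If $Z>0$, then $\mathbf s$ has a prefix in $\mathcal D$. So we can fix $G$ for which the source has such a prefix except with negligible probability. The words of $\mathcal D$ have lengths between $cJ\Lambda^{16}$ and $J\Lambda^{21}$.

The encoder reads the shortest prefix in $\mathcal D$ and writes a block as in the definition of $\mathcal D$. If there is no such prefix, it spells $\lceil J\Lambda^{21}\rceil$ symbols with literals. The preamble is again the end of a run of headers.

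This is a phrase code with one state, and its delay is at most $J\Lambda^{37}\le k$. By (2), its redundancy is at most

$$\frac{\lceil\Lambda^{15}\rceil+2\Theta+\varepsilon}{cJ\Lambda^{16}}\le\frac1J.\qquad∎$$

## Appendix B: List of Notations

| Symbol | Meaning |
|---|---|
| $a$, $H$, $N(z)$, $\iota(z)$ | ideal lengths, entropy, type, and information (Section 2) |
| $\Lambda$, $\varepsilon$ | $\log w$, and a negligible quantity |
| $g$, $R(k,w)$ | window decoder and least redundancy (Definition 1) |
| $t(m)$, $e(m)$, $V$, $\Psi$ | Diophantine quantities (Section 2.3) |
| $\rho$, $\Phi$, $\Gamma$ | redundancy per bit and information balances (Section 3.2.1) |
| $M$, $\mathcal B_\ell$, $q$ | number of headers, long tokens, and their length distribution |
| $h$, $\theta$, $\xi$, $\gamma$ | unit, phase, phase noise, and noise level (Section 3.2.2) |
| $U$, $\pi$ | label and its distribution |

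## References

[1] H. Yamamoto, M. Tsuchihashi, and J. Honda, "Almost instantaneous fixed-to-variable length codes," *IEEE Trans. Inf. Theory*, vol. 61, no. 12, 2015.

[2] K. Hashimoto and K. Iwata, "Properties of $k$-bit delay decodable codes," arXiv:2306.07563.

[3] K. Hashimoto and K. Iwata, "Optimality of Huffman code in the class of 1-bit delay decodable codes," arXiv:2209.08874.

[4] K. Hashimoto and K. Iwata, "The optimality of AIFV codes in the class of 2-bit delay decodable codes," arXiv:2306.09671.

[5] K. Hashimoto and K. Iwata, "Reduction of sufficient number of code tables of $k$-bit delay decodable codes," arXiv:2409.13287.

[6] R. Sugiura, M. Nishino, N. Yasuda, Y. Kamamoto, and T. Moriya, "Optimal construction of $N$-bit-delay almost instantaneous fixed-to-variable-length codes," arXiv:2311.02797.

[7] O. Shayevitz, E. Meron, M. Feder, and R. Zamir, "Delay and redundancy in lossless source coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, 2014.

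[8] E. N. Gilbert, "Synchronization of binary messages," *IRE Trans. Inf. Theory*, vol. 6, no. 4, 1960.

[9] S. W. Golomb and B. Gordon, "Codes with bounded synchronization delay," *Information and Control*, vol. 8, 1965.

[10] R. Adler, D. Coppersmith, and M. Hassner, "Algorithms for sliding block codes," *IEEE Trans. Inf. Theory*, vol. 29, no. 1, 1983.

[11] R. Bowen and J. Franks, "Homology for zero-dimensional nonwandering sets," *Ann. of Math.*, vol. 106, 1977.

[12] Y. Bugeaud, M. Drmota, and W. Szpankowski, "On the construction of (explicit) Khodak's code and its analysis," *IEEE Trans. Inf. Theory*, vol. 54, no. 11, 2008.

[13] A. J. Viterbi and J. K. Omura, "Trellis encoding of memoryless discrete-time sources with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 20, no. 3, 1974.

[14] P. C. Dillinger, L. Hübschle-Schneider, P. Sanders, and S. Walzer, "Fast succinct retrieval and approximate membership using ribbon," arXiv:2109.01892.

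[15] H.-P. Lehmann, P. Sanders, S. Walzer, and J. Ziegler, "Combined search and encoding for seeds, with an application to minimal perfect hashing," arXiv:2502.05613.

[16] T. Lindvall, *Lectures on the Coupling Method*. Wiley, 1992.

[17] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, vol. 296, 1993.

[18] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, no. 1, 1975.
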